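# Poor local optima of large flip neighborhoods on the affine Steiner triple covering instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Steiner triple instances $A_n$, $n=3^d$, are standard benchmarks for the set covering problem. The columns left out by a cover form a cap in $\mathbb F_3^d$. We ask for the least number $s_r(n)$ of columns left out by a cover that is locally optimal in the $r$-flip neighborhood. It was recently shown that $s_1(n)=\Theta(\sqrt n)$. We prove three results for larger neighborhoods. (1) For all $r$ up to $n^{2/3-o(1)}$, we have $s_r(n)=(\sqrt n+r)\,n^{o(1)}$. Thus, even with $\sqrt n$ flips, a local optimum can be almost as poor as the worst minimal cover. (2) For every fixed $r$, and in particular for the 3-flip neighborhood, $s_r(n)=\Theta(\sqrt n)$. (3) The factor $n^{o(1)}$ cannot be replaced by a constant: for $r=\lfloor\sqrt n\rfloor$, we have $s_r(n)=\Omega(\sqrt{n\log n/\log\log n})$. The covers in (1) and (2) remain strict local optima when infeasible solutions are allowed, provided that every penalty weight is at least one.

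*Keywords:* Set covering problem; Large neighborhood; Steiner triple system; Cap set; Polynomial method

## 1. Introduction

### 1.1. Problem definition and historical background

Let $n=3^d$. A *line* of $\mathbb F_3^d$ is a set of three distinct points whose sum is zero. The set covering instance $A_n$ has a row for every line and a column of unit cost for every point. Each column covers the lines through its point. This family, obtained from $A_3$ by repeated products, goes back to Fulkerson, Nemhauser and Trotter [8].

Yagiura, Kishida and Ibaraki [14] tested their 3-flip local search on $A_{243}$ and $A_{729}$. They observed that Lagrangian relaxation gives no guidance on these instances, so the search depends on its neighborhood and its penalty weights. Their algorithm evaluates $\boldsymbol x\in\{0,1\}^n$ by

$$pcost(\boldsymbol x)=\sum_j x_j+\sum_{\text{lines } i}p_i\max\Big\{1-\sum_{j\in i}x_j,\,0\Big\},$$

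where the weights $p_i$ are initially 1 on $A_n$. The $r$-flip neighborhood $\mathrm{NB}_r(\boldsymbol x)$ consists of the vectors $\boldsymbol x'$ at Hamming distance $\mathrm{dist}(\boldsymbol x,\boldsymbol x')\le r$.

A vector $\boldsymbol x$ is a cover if and only if $C(\boldsymbol x)=\{j\mid x_j=0\}$ is a *cap*, that is, contains no line. We call $|C(\boldsymbol x)|=n-\sum_jx_j$ the *saving* of the cover. Let $\alpha(n)$ be the largest saving. It is known that $\alpha(243)=45$ [6], that $\alpha(729)=112$ [12], and that $n^{0.72}\le\alpha(n)\le n^{0.93}$ for large $n$ [5,7]. Every cover therefore costs $(1-o(1))n$, and it is the saving that distinguishes good covers from poor ones.

We ask how much saving the $r$-flip neighborhood guarantees on these benchmarks. Define

$$s_r(n)=\min\{\,|C(\boldsymbol x)| \;:\; \boldsymbol x\text{ is a cover and }\mathrm{NB}_r(\boldsymbol x)\text{ contains no cheaper cover}\,\}.$$

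There are two immediate lower bounds. A *secant* of a cap is a line containing two of its points. If a cap of size $s$ is locally optimal, then it is *complete*: every outside point lies on a secant. This gives $\binom s2\ge n-s$. Moreover, if $s<\alpha(n)$, then $2s+1$ flips suffice to replace the whole cap by a larger one. Hence

$$s_r(n)\ge\sqrt n\qquad\text{and}\qquad s_r(n)\ge\min\{r/2,\alpha(n)\}.\tag{1}$$

For $r\le2$, local optimality is the same as completeness. Csajbók and Nagy [3] asked whether the square-root bound has the right order for complete caps. Grace and Voloch [9] showed that it has, so that $s_1(n)=\Theta(\sqrt n)$. They note an observation of Bishnoi that this also follows from a construction in [2].

Completeness says nothing about moves that first delete points. We know of no earlier study of $s_r(n)$ for $r\ge3$. Sets having many secants through every outside point are studied as multiple saturating sets [1], but these need not be caps. Poor local optima of very large neighborhoods are known for set packing [13], on instances built for that purpose. Here the instance is prescribed, and the local optimum must be found inside it.

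### 1.2. General ideas for the construction

We show that (1) is tight up to a factor $n^{o(1)}$ for $r$ up to almost $n^{2/3}$.

The simplest way to resist $r$ flips is to put about $r$ secants through every outside point. This forces a cap of size $\Omega(\sqrt{rn})$, which is much too large when $r$ is a power of $n$. In a cap of size $n^{1/2+o(1)}$, a typical outside point lies on only $n^{o(1)}$ secants and can be freed cheaply. We must therefore ensure that every deletion of moderate size frees fewer points than it removes. This is an expansion property of the secants.

The elliptic paraboloid has this property, but it has $n^{2/3}$ points. We enlarge the surrounding space repeatedly while adding comparatively few points. The new part of the space is blocked by secants between pairs of paraboloids. These pairs are positioned so that the polynomial argument of Guruswami, Umans and Vadhan [10] for unbalanced expanders applies to them. Our secants depend nonlinearly on the blocked point, and we make the nonlinear term vanish at the one point where that argument evaluates. This step is in the spirit of the curve method of Dvir and Wigderson [4].

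### 1.3. Outline of the paper

Section 2 defines the expansion property and verifies it for the paraboloid. Section 3 treats small $r$ by a direct construction. Section 4 gives the pairs of paraboloids, Section 5 uses them to raise the dimension, and Section 6 chooses the parameters. Section 7 improves the lower bound (1). The lemmas are proved in the appendices. All logarithms are to base 3.

### 1.4. Results

Call a cover $\boldsymbol x$ an *$r$-trap* if, for every choice of weights $p_i\ge1$,

$$pcost(\boldsymbol x')\ge pcost(\boldsymbol x)+\tfrac13\,\mathrm{dist}(\boldsymbol x,\boldsymbol x')\qquad\forall\,\boldsymbol x'\in\mathrm{NB}_r(\boldsymbol x).$$

An $r$-trap has no cheaper cover in its $r$-flip neighborhood. Furthermore, for such weights, any sequence of single flips leading to a better solution must first increase $pcost$ by at least $r/3$.

**Theorem 1.** *There is a constant $c$ such that the following holds for all sufficiently large $d$, with $\Lambda=3^{c\,d^{2/3}\log d}=n^{o(1)}$. For every integer $r$ with $1\le r\le n^{2/3}/\Lambda$, the instance $A_n$ has an $r$-trap of saving at most $\Lambda\max\{\sqrt n,r\}$. Hence*

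$$\max\{\sqrt n,\,r/2\}\le s_r(n)\le\Lambda\max\{\sqrt n,\,r\}.$$

In particular, $s_{\lfloor n^\rho\rfloor}(n)=n^{\max\{1/2,\rho\}+o(1)}$ for every fixed $0\le\rho<2/3$.

**Theorem 2.** *There is a constant $c$ such that, whenever $r\ge1$ and $n\ge cr^3$, there is a cap of size at most $c\sqrt{rn}$ in $\mathbb F_3^d$ with more than $r$ secants through every outside point. The corresponding cover is an $r$-trap. Hence $s_r(n)=\Theta(\sqrt n)$ for every fixed $r$.*

**Theorem 3.** *For all sufficiently large $d$ and all integers $1\le r\le\sqrt n$,*

$$s_r(n)^2\ge\frac{n\log n}{14\log\big(78\sqrt{n\log n}/r\big)}.$$

Theorem 3 shows that $s_r(n)/\sqrt n\to\infty$ when $r=n^{1/2-o(1)}$. The factor $\Lambda$ in Theorem 1 therefore cannot be a constant.

## 2. Rigid caps and the paraboloid

Let $C$ be a cap and $D\subseteq C$. A point outside $C$ is *freed* by $D$ if every secant of $C$ through it meets $D$. We say that $C$ is *$(R,\lambda)$-rigid* if every $D\subseteq C$ with $|D|\le R$ frees at most $\lambda|D|$ points. This includes $D=\emptyset$, so a rigid cap is complete.

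**Lemma 1.** *If $C(\boldsymbol x)$ is an $(r,1/2)$-rigid cap, then $\boldsymbol x$ is an $r$-trap.*

**Proof.** See Appendix A. □

Let $F$ be a finite field of characteristic 3, and let $\nu\in F$ be a nonsquare. For $u=(u_1,u_2)\in F^2$, put $N(u)=u_2^2-\nu u_1^2$. This is the norm form of the quadratic extension of $F$. It vanishes only at 0 and takes each nonzero value $|F|+1$ times. Like every quadratic form in characteristic 3, it satisfies

$$N(u+\xi)+N(u-\xi)+N(u)=-N(\xi).\tag{2}$$

The *paraboloid* is $\Gamma_F=\{(u,N(u))\mid u\in F^2\}\subset F^3$. By (2), it is a cap, and the secants through an outside point $(u,v)$ join the points with parameters $u\pm\xi$, where $N(\xi)=v-N(u)$. Thus every outside point lies on $(|F|+1)/2$ secants. Its completeness is also noted in [9]. We need the following stronger fact.

**Lemma 2.** *If $|F|\ge27$, then $\Gamma_F$ is $(|F|^2/20,\ 4/|F|)$-rigid.*

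**Proof.** See Appendix B. □

## 3. Traps for small neighborhoods

We place paraboloids over the two-parabola cap of Grace and Voloch.

**Proof of Theorem 2.** Let $a$ be odd, and put $P=\{(x,\pm x^2)\mid x\in\mathbb F_{3^a}^*\}$. This is a cap [9, Theorem 2.1]. Color $P$ with four colors, using two on each parabola, so that $(x,\varepsilon x^2)$ and $(-x,\varepsilon x^2)$ receive different colors for each sign $\varepsilon$.

Every point $z=(z_1,z_2)\notin P$ lies on a secant joining two different colors. We check this as in [9].

- If $z_1\ne0$, solve $x+x'=-z_1$ and $x-x'=z_2/z_1$. Both $x$ and $x'$ are nonzero because $z\notin P$. Use $(x,x^2)$ and $(x',-x'^2)$.
- If $z=0$, use $(1,1)$ and $(-1,-1)$.
- If $z_1=0\ne z_2$, write $z_2=\varepsilon x^2$, which is possible because $-1$ is a nonsquare. Use $(\pm x,\varepsilon x^2)$.

Now let $Q$ be a power of 3. We use the following consequence of Weil's bound [11, Theorem 5.41]. For distinct $a_1,\dots,a_j\in\mathbb F_Q$, the number of $\nu$ for which the quadratic characters of $\nu+a_1,\dots,\nu+a_j$ have prescribed signs is $Q/2^j+O_j(\sqrt Q)$.

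For $Q$ at least an absolute constant $Q_1$, we can therefore choose distinct nonsquares $\nu_1,\dots,\nu_4$, one after another, so that $-(\nu_i+\nu_j)$ is a nonzero square for all $i\ne j$. Let $N_i$ and $\Gamma_i$ be the form and the paraboloid defined by $\nu_i$. For $i\ne j$, the form

$$N_i(u)+N_j(u)=-\big(u_2^2+(\nu_i+\nu_j)u_1^2\big)$$

is a product of two independent linear forms. Completing the square shows that $N_i(u)+N_j(u_0-u)=v$ has at least $Q-1$ solutions $u$, for every $(u_0,v)$. So every point of $\mathbb F_Q^3$ has at least $Q-1$ representations in $\Gamma_i+\Gamma_j$.

Let $C=\bigcup_{z\in P}\{z\}\times\Gamma_{\mathrm{color}(z)}$. This is a cap, since $P$ and all the $\Gamma_i$ are caps. An outside point $(z,\zeta)$ lies on at least $(Q+1)/2$ secants if $z\in P$, and on at least $Q-1$ secants if $z\notin P$. With $n=3^{2a}Q^3$, we have $|C|\le2\cdot3^aQ^2=2\sqrt{Qn}$.

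Among the first four powers of 3 that are at least $\max\{2r+1,Q_1\}$, choose $Q$ with $d-3\log Q\equiv2\pmod4$. Then $Q=O(r)$. If $n\ge cr^3$ with $c$ large, the number $a=(d-3\log Q)/2$ is positive and odd.

Two secants through the same outside point share no point of $C$. Hence deleting at most $r$ points frees nothing, and Lemma 1 applies. □

## 4. Blocking the sum of two flats

In Sections 4 and 5, we fix positive integers $\kappa$ and $k$ and write

$$q=3^\kappa,\qquad e=k\kappa,\qquad E=\mathbb F_{q^k},\qquad\Gamma=\Gamma_E.$$

Thus $\Gamma$ has $9^e$ points and lies in a space of dimension $3e$ over $\mathbb F_3$. We also fix a power $h$ of 3 with

$$384k^3h\le q.\tag{3}$$

A *flat* is an affine subspace over $\mathbb F_3$. A *copy of $\Gamma$* is its image under an injective $\mathbb F_3$-affine map defined on $E^3$.

The next lemma is the main tool. At most $q$ pairs of copies cover the sum of two flats, and deleting points from the copies uncovers only a few points of the sum.

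**Lemma 3.** *Let $0\le t\le e$ and $m\ge3e$. Let $V$ and $V'$ be flats of dimension $m$ in a common space, and suppose that $H=V+V'$ has dimension at most $\min\{m+t,4e\}$. Then there are a set $Y\subseteq\mathbb F_q$ and copies $X_y\subseteq V$, $X'_y\subseteq V'$ of $\Gamma$, for $y\in Y$, with the following property. If $D_y\subseteq X_y$ and $D'_y\subseteq X'_y$ satisfy*

$$w:=\sum_{y\in Y}\big(|D_y|+|D'_y|\big)<h^{2k-\lceil t/\kappa\rceil},$$

*then at most $3^{\dim H-4e}\,w$ points of $H$ lie outside*

$$\bigcup_{y\in Y}\big((X_y\setminus D_y)+(X'_y\setminus D'_y)\big).$$

**Proof.** See Appendix C. □

## 5. Raising the dimension

We now turn a rigid cap in dimension $m$ into a rigid cap in a higher dimension $m^*$. Choose an integer $g\ge1$ and a power $Q$ of 3, and put

$$K=9^g,\qquad t=(K-1)/8,\qquad m^*=m+t+2g+3\log Q.$$

We assume that

$$m\ge3e,\qquad m^*\le4e,\qquad Q\ge\max\{(2Kq)^3,Q_0\},\tag{4}$$

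where $Q_0$ is a sufficiently large absolute constant. These conditions imply $t+2g<e$. The size of the cap will grow by the factor $KQ^2$, which can be far smaller than the factor $3^{m^*-m}$ by which the space grows.

### 5.1. Arrangement of the flats

Let $B=\mathbb F_9^g$. A *block* is an affine $\mathbb F_9$-line of $B$. Two distinct points lie in exactly one block, and each point lies in $t$ blocks. Let $\iota\in\mathbb F_9$ satisfy $\iota^2=-1$. In this section, $N$ is a norm form on $\mathbb F_Q^2$.

**Lemma 4.** *Under (4), there exist the following.*

(a) *Linear forms $L_\pi$ on $\mathbb F_3^{m+t}$, one for each block $\pi$, such that for any two distinct points of $B$, the forms of the $2t-1$ blocks through at least one of them are linearly independent.*

(b) *A map $\theta:B\to\mathbb F_Q$ such that, for all $\gamma\in B$ and all nonzero $\eta\in B$,*

$$\theta(\gamma+\eta)+\theta(\gamma-\eta)\ne\theta(\gamma+\iota\eta)+\theta(\gamma-\iota\eta).$$

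(c) *A labeling of $\mathbb F_Q^2$ by elements of $B\times\mathbb F_q\times\{+,-\}$ such that, for every $u\in\mathbb F_Q^2$, every $v\in\mathbb F_Q^*$ and every ordered pair of labels, some $\xi$ with $N(\xi)=v$ gives $(u+\xi,u-\xi)$ that pair of labels.*

**Proof.** See Appendix D. □

Parametrize each block as $\pi=\{\gamma_\pi+\sigma\eta_\pi\mid\sigma\in\mathbb F_9\}$, and define $f_\pi(\gamma_\pi+\sigma\eta_\pi)=\sigma^4\in\mathbb F_3$. The map $\sigma\mapsto\sigma^4$ is the norm from $\mathbb F_9$ to $\mathbb F_3$. For $\beta\in B$, let

$$V_\beta=\{\zeta\in\mathbb F_3^{m+t}\mid L_\pi(\zeta)=f_\pi(\beta)\text{ for all }\pi\ni\beta\}.$$

By (a), this flat has dimension $m$, and the sum of two of these flats for distinct points of $B$ has dimension $m+t-1$. Hence (2) gives, for $\gamma\in\pi$ and $\eta=\sigma\eta_\pi\ne0$,

$$-\big(V_{\gamma+\eta}+V_{\gamma-\eta}\big)=\{\zeta\mid L_\pi(\zeta)=f_\pi(\gamma)+\sigma^4\}.\tag{5}$$

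This hyperplane misses $V_\gamma$. As $\pi$ and $\sigma$ vary, the hyperplanes (5) cover the complement of $V_\gamma$.

### 5.2. Filling the flats

The new cap lies in $B\times\mathbb F_Q^2\times\mathbb F_Q\times\mathbb F_3^{m+t}$, which has dimension $m^*$. It is contained in the $KQ^2$ disjoint flats

$$W_{\beta,u}=\{\beta\}\times\{u\}\times\{N(u)+\theta(\beta)\}\times V_\beta\qquad(\beta\in B,\ u\in\mathbb F_Q^2).$$

We identify $W_{\beta,u}$ with $V_\beta$ through the last coordinate.

> **Construction LIFT**
>
> **Input:** a cap $C\subseteq\mathbb F_3^m$ containing a copy of $\Gamma$.
>
> **Step 1** For every ordered pair $(\beta,\beta')\in B^2$, including $\beta=\beta'$, apply Lemma 3 to $V_\beta$ and $V_{\beta'}$. Denote the results by $Y^{\beta\beta'}$, $X_y^{\beta\beta'}$ and $X_y'^{\,\beta\beta'}$.
>
> **Step 2** Put into each flat an image of $C$ under an affine bijection, subject to two requirements for all $\beta,\beta'$ and $y\in Y^{\beta\beta'}$. If $u$ has label $(\beta',y,+)$, the image in $W_{\beta,u}$ contains $X_y^{\beta\beta'}$. If $u$ has label $(\beta,y,-)$, the image in $W_{\beta',u}$ contains $X_y'^{\,\beta\beta'}$.
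>
> **Step 3** Output the union $C^*$ of these images.

Step 2 is possible because each flat is subject to at most one requirement, and any copy of $\Gamma$ in $\mathbb F_3^m$ can be carried to any other by an affine bijection.

**Lemma 5.** *Assume (4), and let $C$ be $(R,\lambda)$-rigid with $R<h^{2k-\lceil t/\kappa\rceil}$. Then $C^*$ is a cap of size $KQ^2|C|$, it contains a copy of $\Gamma$, and it is $(R,\ \lambda+K3^{m^*-4e})$-rigid.*

**Proof.** See Appendix E. □

## 6. Framework of the entire construction

**Proof of Theorem 1.** Let $d$ be large. Put $\kappa=\lceil d^{1/3}\rceil$, $q=3^\kappa$ and $Q=q^4$. Let $g$ be the largest integer with $K=9^g\le d^{2/3}$, and put $t=(K-1)/8$. The condition on $Q$ in (4) holds. With these parameters, LIFT raises the dimension by

$$\Delta=t+2g+12\kappa=\Theta(d^{2/3})$$

and multiplies the size by $KQ^2=3^{O(d^{1/3})}$.

Consider any multiple $e=k\kappa$ of $\kappa$ with

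$$(d+\Delta)/4\le e\le(d-\Delta)/3.\tag{6}$$

Then $k\le d^{2/3}$. The largest power $h$ of 3 satisfying (3) has $q/d^3\le h\le q$. Put

$$R=\min\big\{\lfloor9^e/20\rfloor,\ h^{2k-\lceil t/\kappa\rceil}-1\big\}.$$

Since $h^{2k-\lceil t/\kappa\rceil}\ge9^e\,d^{-6k}\,3^{-t-\kappa}$, we have $R\ge9^e/\Lambda_0$, where $\Lambda_0=3^{c_0d^{2/3}\log d}$ for an absolute constant $c_0$.

Start with $\Gamma$ in dimension $m=3e$. By Lemma 2, it is $(R,4\cdot3^{-e})$-rigid. Apply LIFT as long as $d-m\ge2\Delta$. By (6), we then have $\Delta\le d-m<2\Delta$.

One more application reaches dimension $d$ exactly. For $g'=1,2,3$, the corresponding values of $t'+2g'$ are $3$, $14$ and $97$, which represent all residues modulo 3. Choose $g'$ and a power $Q'$ of 3 such that

$$t'+2g'+3\log Q'=d-m.$$

For large $d$ we have $g'\le g$, and hence $t'\le t$ and $Q'\ge Q$. Every dimension reached is at most $d\le4e-\Delta$. Thus the hypotheses of Lemma 5 hold at every step.

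The last step multiplies the size by at most $3^{2\Delta}$, and there are $O(d^{1/3})$ earlier steps. The final cap therefore has at most $9^e\,3^{O(d^{2/3})}$ points. It is $(R,\lambda)$-rigid with

$$\lambda\le4\cdot3^{-e}+K\sum_{j\le d}3^{j-4e}\le4\cdot3^{-e}+\tfrac32K\,3^{-\Delta}\le\tfrac12.$$

Given $r$, take the least multiple $e$ of $\kappa$ with $e\ge(d+\Delta)/4$ and $9^e\ge r\Lambda_0$. Then

$$9^e\le9^\kappa\max\{3^{\Delta/2}\sqrt n,\ r\Lambda_0\}.$$

If $c$ is large enough and $r\le n^{2/3}/\Lambda$, this $e$ satisfies (6). The resulting cap has $R\ge r$ and at most $\Lambda\max\{\sqrt n,r\}$ points. Lemma 1 shows that its cover is an $r$-trap.

The lower bound follows from (1), because the paraboloid gives $\alpha(n)\ge9^{\lfloor d/3\rfloor}\ge n^{2/3}/9$. □

## 7. What a large neighborhood does guarantee

To improve a small cap, we clear one flat, delete a few further points at random, and insert a cap of freed points into the flat.

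**Proof of Theorem 3.** Let $C$ be the cap of an $r$-flip locally optimal cover, and put $s=|C|$. We may assume that $s\le\sqrt{nd}$, since otherwise the claim is immediate. We may also assume that $r\ge n^{1/4}$, since otherwise it follows from (1).

Put $\mu=2s^2/n\le2d$. Call an outside point *light* if it lies on at most $\mu$ secants. There are fewer than $s^2/2$ secants, and $s\le n/4$. So at least $n/2$ points are light.

Let $\rho$ be the power of $1/3$ with $r/(39s)<\rho\le r/(13s)$. For large $d$, we have $\rho s\ge\max\{1,2\mu\}$. Partition the space into parallel flats of size $\rho n$. The flats containing more than $4\rho s$ points of $C$ hold at most $n/4$ points altogether. Hence some flat $V$ contains at most $4\rho s$ points of $C$ and at least $\rho n/4$ light points. Averaging over the translates of a maximum cap within $V$ gives a cap $Z\subseteq V$ consisting of at least $(\rho n)^{2/3}/36$ light points.

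Choose a uniformly random subset $D_0\subseteq C$ of size $\lceil\rho s\rceil$. For a point of $Z$, select one point of $C$ on each of its secants. The probability that $D_0$ contains all the selected points is at least $(\rho/2)^\mu$. So some choice of $D_0$ frees a set $A\subseteq Z$ with

$$|A|\ge(\rho/2)^\mu(\rho n)^{2/3}/36.$$

Put $D=D_0\cup(C\cap V)$, so that $|D|\le6\rho s$. The set $(C\setminus D)\cup A$ is a cap. Indeed, a line through two points of $A$ lies in $V$, which misses $C\setminus D$. A line through one point of $A$ cannot contain two points of $C\setminus D$, because that point is freed.

If $|A|>|D|$, we could delete $D$ and insert $|D|+1$ points of $A$, using at most $13\rho s\le r$ flips. Therefore $|A|\le6\rho s$, and

$$(2/\rho)^\mu\ge\frac{n^{2/3}}{216s}\ge n^{1/7}$$

for large $d$. Since $2/\rho<78\sqrt{nd}/r$ and $\mu=2s^2/n$, taking logarithms proves the theorem. □

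## 8. Conclusion

We determined the saving of the worst $r$-flip local optimum of $A_{3^d}$ up to a constant factor for fixed $r$, and up to a factor $n^{o(1)}$ for $r$ up to $n^{2/3-o(1)}$. Enlarging the neighborhood from one flip to $\sqrt n$ flips improves the guarantee by an unbounded factor, but only by $n^{o(1)}$.

These are existence results. They do not show that a particular search is likely to reach a trap. Nor do they show that the algorithm of [14] stays in one, because that algorithm also lowers its weights. They do show that lowering is necessary: no improving move of at most $r$ flips leaves an $r$-trap until some weight falls below its initial value.

Two questions remain open. We do not know whether $s_r(n)=r\,n^{o(1)}$ continues to hold for $n^{2/3}\le r\le\alpha(n)$. We also do not know whether $s_r(n)=O_\varepsilon(\sqrt n)$ for $r\le n^{1/2-\varepsilon}$, which would match Theorem 3 in that range.

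## Appendix A. Proof of Lemma 1

Let $C=C(\boldsymbol x)$ and $\boldsymbol x'\in\mathrm{NB}_r(\boldsymbol x)$. Put $D=C\setminus C(\boldsymbol x')$ and $A=C(\boldsymbol x')\setminus C$, so that $|D|+|A|=\mathrm{dist}(\boldsymbol x,\boldsymbol x')\le r$.

Say that a secant of $C$ *survives* if it misses $D$. A surviving secant through a point of $A$ is a row uncovered by $\boldsymbol x'$, and it contains no other point of $A$.

Let $a_0$ and $a_1$ count the points of $A$ on no surviving secant and on exactly one, respectively. Rigidity gives $a_0\le|D|/2$. Adding at most $a_1$ points to $D$ frees all $a_0+a_1$ of these points. Since $|D|+a_1\le r$, rigidity also gives $2a_0+a_1\le|D|$.

As every weight is at least 1, the increase $\delta=pcost(\boldsymbol x')-pcost(\boldsymbol x)$ satisfies both

$$\delta\ge|D|-|A|+(|A|-a_0)\ge|D|/2$$

and

$$\delta\ge|D|-|A|+(2|A|-2a_0-a_1)\ge|A|.$$

Hence $3\delta\ge|D|+|A|$. □

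## Appendix B. Proof of Lemma 2

Write $Q=|F|$, and identify $\Gamma_F$ with $F^2$ through the parameter. The secants through an outside point $(u,v)$ pair off the $Q+1$ points of the circle

$$\{u'\mid N(u'-u)=v-N(u)\}.$$

The circles of two distinct outside points share at most two points. If their centers agree, they are disjoint. Otherwise, subtracting their equations gives an $F$-line, on which either equation is a polynomial of degree exactly two.

Suppose that $D$ frees $a$ points, and consider $j=\min\{a,\lfloor Q/4\rfloor\}$ of them. The set $D$ contains at least half of each of their circles. Hence

$$|D|\ge j(Q+1)/2-j(j-1)\ge jQ/4.$$

If $j=\lfloor Q/4\rfloor$, then $j>Q/5$ and $|D|>Q^2/20$. Thus $|D|\le Q^2/20$ implies $a=j\le4|D|/Q$. □

## Appendix C. Proof of Lemma 3

After translations, we may assume that $V$ and $V'$ are linear subspaces. Put $\tau=\dim H-m\le t$. Choose linear maps $a,a':H\to\mathbb F_3^\tau$ with kernels $V'$ and $V$, respectively. Since $\dim(V\cap V')=m-\tau$, the map $(a,a')$ is onto $\mathbb F_3^{2\tau}$.

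Let $Z$ be a space of dimension $4e-\dim H$, which is at most $e-\tau$. Identify $H\oplus Z$ with the field $\mathbb K=\mathbb F_{q^{4k}}$ as an $\mathbb F_3$-space. Let $\mathrm{pr}:\mathbb K\to H$ be the projection along $Z$, and extend $a$ and $a'$ by zero on $Z$.

*Step 1: coordinates depending on $y$.* Choose $\omega$ with $\mathbb K=\mathbb F_q(\omega)$, and let $\Phi\in\mathbb F_q[y]$ be its minimal polynomial. It has degree $4k$ and no root in $\mathbb F_q$.

Put $j=\lceil t/\kappa\rceil\le k$ and $\ell=2k-j$. For $\zeta\in\mathbb K$ and $0\le i<\ell$, let $f_{i,\zeta}\in\mathbb F_q[y]$ be the polynomial of degree less than $4k$ with

$$f_{i,\zeta}(\omega)=\zeta^{h^i}.$$

It depends $\mathbb F_3$-linearly on $\zeta$, because $h$ is a power of 3.

Fix bases of $E$ over $\mathbb F_q$ and of $\mathbb F_q$ over $\mathbb F_3$. We define $\mathbb F_3$-linear maps

$$\Psi_y:\mathbb K\to E^2\times E^2,\qquad\zeta\mapsto(z,z')=\big((z_1,z_2),(z_1',z_2')\big).$$

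The $2k$ coordinates of $z$ over $\mathbb F_q$ are as follows.

- The first $j$ coordinates of $z_1$ do not depend on $y$. They comprise $j\kappa\ge\tau$ coordinates over $\mathbb F_3$. The first $\tau$ of these are $a(\zeta)$, and the others are uniformly random linear forms in $\zeta$.
- The other $\ell$ coordinates, which we call *moving*, are $f_{i,\zeta}(y)+\Phi(y)g_i(\zeta)$ for $0\le i<\ell$. Here each $g_i:\mathbb K\to\mathbb F_q$ is a uniformly random $\mathbb F_3$-linear map.

Define $z'$ in the same way, with $a'$ in place of $a$. All random choices are independent.

Call $y\in\mathbb F_q$ *good* if $\Psi_y$ is bijective and each of $z_1$ and $z_1'$ is injective on $Z$. We claim that a fixed $y$ is good with probability more than $1/8$.

Since $\Phi(y)\ne0$, the $4e-2\tau$ ternary coordinates of $\Psi_y$ other than $a$ and $a'$ are independent uniform linear forms. A uniform ternary matrix with at least as many rows as columns has independent columns with probability at least $\prod_{i\ge1}(1-3^{-i})>1/2$. Each of $z_1$ and $z_1'$ contains $e-\tau\ge\dim Z$ random forms, and these two sets of forms are disjoint. So both maps are injective on $Z$ with probability more than $1/4$.

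Condition on restrictions to $Z$ for which this happens. The images of a basis of $V\cap V'$ are still independent and uniform. With probability more than $1/2$, the random forms therefore map $\ker(a,a')=(V\cap V')\oplus Z$ bijectively onto $\mathbb F_3^{4e-2\tau}$. In that case $\Psi_y$ is bijective, which proves the claim.

Fix the random choices so that the set $Y$ of good values has $|Y|>q/8$.

*Step 2: the copies.* For $\varphi\in\mathbb F_q^*$ and $u,u'\in E^2$, put

$$P_\varphi(u)=\big(u_1,\ u_2+\varphi N(u),\ 0,\ -\varphi N(u)\big),$$

$$P'_\varphi(u')=\big(0,\ -\varphi N(u'),\ u'_1,\ u'_2+\varphi N(u')\big).$$

Their images are copies of $\Gamma$ in the subspaces $\{z_1'=0\}$ and $\{z_1=0\}$. For $y\in Y$, take $\varphi=\Phi(y)$ and define

$$X_y=\mathrm{pr}\,\Psi_y^{-1}P_\varphi(E^2),\qquad X'_y=\mathrm{pr}\,\Psi_y^{-1}P'_\varphi(E^2).$$

Since $y$ is good, $\mathrm{pr}$ is injective on $\Psi_y^{-1}\{z_1'=0\}$. Also, $z_1'=0$ implies $a'=0$. Thus $X_y$ is a copy of $\Gamma$ in $V$, and each of its points has a unique parameter $u$. Likewise, $X'_y$ is a copy of $\Gamma$ in $V'$.

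Given $(z,z')$ with $b:=1-\varphi(z_2+z_2')\ne0$, put

$$\delta=\frac{N(z)-N(z')}{b},\qquad u=(z_1,\ z_2-\varphi\delta),\qquad u'=(z_1',\ z_2'+\varphi\delta).\tag{7}$$

In characteristic 3,

$$N(u)-N(u')=N(z)-N(z')+\varphi\delta(z_2+z_2')=\delta.$$

It follows that

$$P_\varphi(u)+P'_\varphi(u')=(z,z').\tag{8}$$

*Step 3: degrees.* Fix $\zeta\in\mathbb K$ and regard $y$ as an indeterminate, with $\varphi=\Phi(y)$. The four entries of $\Psi_y(\zeta)$ are polynomials in $E[y]$ of degree at most $4k$. Hence $\deg b\le8k$ and $b\equiv1\pmod\Phi$.

Let $\bar b\in\mathbb F_q[y]$ be the product of the $k$ conjugates of $b$ under $\mathrm{Gal}(E/\mathbb F_q)$. Then $\deg\bar b\le8k^2$ and $\bar b\equiv1\pmod\Phi$. By (7), the entries of $\bar bu$ and $\bar bu'$ are polynomials of degree at most $8k^2+4k\le12k^2$. Modulo $\Phi$, they are congruent to the entries of $z$ and $z'$.

The coordinates of $u$ and $u'$ in the moving positions therefore have the form $v_i/\bar b$ and $v_i'/\bar b$, where $v_i,v'_i\in\mathbb F_q[y]$ have degree at most $12k^2$ and

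$$v_i(\omega)=v'_i(\omega)=\zeta^{h^i},\qquad\bar b(\omega)=1.\tag{9}$$

*Step 4: counting.* This step adapts the argument of [10]. For every point of every $D_y$ and $D'_y$, record the moving coordinates of its parameter. This gives at most $w$ vectors in $\mathbb F_q^\ell$.

Since $w<h^\ell$, each integer $0\le s\le w$ has base-$h$ digits $s_0,\dots,s_{\ell-1}$, and these define $w+1$ distinct monomials. By linear algebra, some nonzero polynomial

$$T(X_0,\dots,X_{\ell-1})=\sum_{s=0}^wT_s\prod_{i<\ell}X_i^{s_i},\qquad T_s\in\mathbb F_q,$$

vanishes on all the recorded vectors. Its total degree is less than $\ell h$.

Let $A\subseteq H$ be the set of points outside the union in the lemma, and let $\zeta\in A\oplus Z$. Consider

$$S(y)=\bar b^{\,2\ell h}\;T\Big(\frac{v_0}{\bar b},\dots,\frac{v_{\ell-1}}{\bar b}\Big)\;T\Big(\frac{v'_0}{\bar b},\dots,\frac{v'_{\ell-1}}{\bar b}\Big).$$

This is a polynomial divisible by $\bar b$. By (3), its degree is at most $24k^2\ell h\le48k^3h<|Y|$.

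We claim that $S$ vanishes at every $y\in Y$. This is clear if $\bar b(y)=0$. Otherwise $b(y)\ne0$, and (8) expresses $\mathrm{pr}\,\zeta$ as the sum of the points of $X_y$ and $X'_y$ with parameters $u$ and $u'$. Since $\mathrm{pr}\,\zeta\in A$, the first point lies in $D_y$ or the second lies in $D'_y$. So one of the two factors $T$ vanishes.

Thus $S$ is the zero polynomial. Evaluating it at $\omega$ and using (9), we obtain

$$\sum_{s=0}^wT_s\zeta^s=0.$$

This nonzero polynomial does not depend on $\zeta$ and has at most $w$ roots in $\mathbb K$. Hence $|A|\,|Z|\le w$. Since $|Z|=3^{4e-\dim H}$, the lemma follows. □

## Appendix D. Proof of Lemma 4

We make all choices independently and uniformly at random.

(a) A given set of $2t-1$ forms is dependent with probability at most $3^{2t-1}/3^{m+t}$. There are fewer than $K^2=3^{4g}$ pairs of points, and $4g+t<2e<m$. So the total failure probability is less than 1.

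(b) The four points $\gamma\pm\eta$ and $\gamma\pm\iota\eta$ are distinct, so each condition fails with probability $1/Q$. There are fewer than $K^2<Q$ conditions.

(c) There are $2Kq\le Q^{1/3}$ labels. For given $u$ and $v$, the points $u\pm\xi$ with $N(\xi)=v$ form $(Q+1)/2$ disjoint pairs. Each pair receives two prescribed labels with probability at least $Q^{-2/3}$. So each of the at most $Q^4$ conditions fails with probability at most $\exp(-Q^{1/3}/2)$. The total is less than 1 when $Q\ge Q_0$. □

## Appendix E. Proof of Lemma 5

The size of $C^*$ and the presence of a copy of $\Gamma$ are clear from the construction.

*$C^*$ is a cap.* Consider three points of $C^*$ with sum zero. Their $B$-coordinates are all equal or all distinct. If they are distinct, they have the form $\gamma$, $\gamma+\eta$, $\gamma-\eta$, and this contradicts (5). So they are equal, and the three values of $\theta$ sum to zero. By (2), the $u$-coordinates are then equal as well. The three points thus lie in one image of $C$, and they coincide.

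*Freed points inside the flats.* Let $D\subseteq C^*$ with $|D|\le R$. A point of a flat $W=W_{\beta,u}$ that is freed by $D$ is also freed by $D\cap W$ with respect to the image of $C$ in $W$. There are at most $\lambda|D\cap W|$ such points. Summing over the flats gives at most $\lambda|D|$.

*Freed points outside the flats.* To each point $(\gamma,u,v,\zeta)$ outside the flats, we assign a pair $(\beta,\beta')$ such that

$$\beta+\beta'+\gamma=0,\qquad-\zeta\in V_\beta+V_{\beta'},\qquad v^*:=v-N(u)+\theta(\beta)+\theta(\beta')\ne0.\tag{10}$$

*Case 1* ($\zeta\in V_\gamma$). Take $\beta=\beta'=\gamma$. Then $-\zeta=\zeta+\zeta\in V_\gamma+V_\gamma$. Moreover, $v^*=v-N(u)-\theta(\gamma)$ is nonzero because the point is not in $W_{\gamma,u}$.

*Case 2* ($\zeta\notin V_\gamma$). Choose a block $\pi\ni\gamma$ with $L_\pi(\zeta)\ne f_\pi(\gamma)$. Choose $\sigma\in\mathbb F_9^*$ with $\sigma^4=L_\pi(\zeta)-f_\pi(\gamma)$, and put $\eta=\sigma\eta_\pi$. By (5) and $\iota^4=1$, both $(\gamma+\eta,\gamma-\eta)$ and $(\gamma+\iota\eta,\gamma-\iota\eta)$ satisfy the first two conditions in (10). By Lemma 4(b), at least one of them satisfies the third.

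Group these points into at most $K^2Q^3$ classes according to $(\gamma,u,v,\beta)$, and fix one class. For each $y\in Y^{\beta\beta'}$, Lemma 4(c) gives $\xi_y$ with $N(\xi_y)=v^*$ such that $u+\xi_y$ has label $(\beta',y,+)$ and $u-\xi_y$ has label $(\beta,y,-)$. Therefore $C^*$ contains $X_y^{\beta\beta'}$ in $W_{\beta,u+\xi_y}$ and $X_y'^{\,\beta\beta'}$ in $W_{\beta',u-\xi_y}$.

Let $D_y$ and $D'_y$ be the parts of $D$ in these two copies. The flats used have pairwise different labels, so they are distinct. Hence $\sum_y(|D_y|+|D'_y|)\le|D|$.

By (2) and (10), the first three coordinates of $W_{\beta,u+\xi_y}$, of $W_{\beta',u-\xi_y}$ and of any point in the class sum to zero. If such a point is freed by $D$, it follows that

$$-\zeta\notin(X_y^{\beta\beta'}\setminus D_y)+(X_y'^{\,\beta\beta'}\setminus D'_y)\qquad\text{for all }y\in Y^{\beta\beta'}.$$

By Lemma 3, the class contains at most $3^{m+t-4e}|D|$ freed points. Summing over the classes gives at most

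$$K^2Q^3\,3^{m+t-4e}|D|=K\,3^{m^*-4e}|D|.$$

Adding the freed points inside the flats proves the lemma. □
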